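# Multiscale Merging: Top-$K$ Ranking Is Easier than Score Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for top-$K$ ranking under the Bradley–Terry–Luce model are usually obtained by estimating every score to within the gap $\Delta$ between the $K$th and $(K+1)$th items. We ask whether ranking is really as hard as this estimation problem, and show that it is not.

Let each edge of a connected graph on $n$ items be compared $L\gtrsim\log n$ times. For every $K$, the minimax threshold for exact top-$K$ identification is $L\asymp\Lambda/\Delta^2$. Here $\Lambda$ is the maximum, over sets $A$ of items, of $\log|A|$ times the smallest effective resistance within $A$. A polynomial-time scheme, *Multiscale Merging*, attains this threshold.

On certain trees, entrywise estimation needs a factor $(\log\log n)^2$ more comparisons, and this is the largest possible factor. Sorting any estimator that is accurate for each fixed pair of items loses the same factor. This includes the MLE and Rank Centrality.

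**Keywords:** Bradley–Terry–Luce model, top-$K$ ranking, minimax limits, effective resistance, Bernoulli factory

## 1. Introduction and Motivation

Tournaments, preference surveys and model leaderboards collect noisy comparisons between pairs of items, often only to select the best few. The standard method fits a score to each item and sorts the fitted scores. This *plug-in* method succeeds if every score is estimated to within half the gap $\Delta$ at the selection boundary.

Chen and Suh (2015) showed that this approach is minimax optimal under the Bradley–Terry–Luce (BTL) model on Erdős–Rényi graphs. They designed Spectral MLE to control the $\ell_\infty$ error, which they regarded as a fundamental bottleneck for top-$K$ ranking. Later guarantees for general graphs also go through $\ell_\infty$ bounds.

The gap, however, carries information that the plug-in method ignores. Two items whose scores differ by less than $\Delta$ must lie on the same side of the boundary. Such conclusions can be chained without loss, whereas numerical errors accumulate along a chain. This suggests two questions: (a) can the top $K$ items be identified from data too scarce to estimate the scores to accuracy $\Delta$? (b) if so, what determines the cost of ranking?

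### 1.1 Main Contributions

We answer (a) affirmatively. On a family of trees, ranking needs $\Theta(\Delta^{-2}\log n)$ comparisons per edge, while entrywise estimation needs $\Theta(\Delta^{-2}\log n\,(\log\log n)^2)$. Between these thresholds, every estimator that is accurate for each fixed pair gives the wrong top-$K$ set on some instance.

For (b), we determine the minimax threshold up to a constant factor, for every connected graph and every $K$, provided that $L\gtrsim\log n$. This proviso is automatic on graphs of bounded average degree, and on any graph once $\Delta$ is small. The same threshold governs total ordering, where the proviso is always automatic.

The algorithm has three ingredients. It converts comparisons into exactly Gaussian measurements. It extracts about $\log\log n$ independent score estimates from them at a constant-factor cost. It then uses these estimates to merge items that must share a label.

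### 1.2 Prior Art

On Erdős–Rényi graphs, Chen, Fan, Ma and Wang (2019) proved that Rank Centrality and the regularized MLE attain the threshold of Chen and Suh. Chen, Gao and Zhang (2022) found the sharp constant. Our results imply that the optimality of plug-in methods does not extend to all graphs.

On general graphs, effective resistance was linked to estimation error by Hendrickx, Olshevsky and Saligrama (2019). Entrywise bounds were given by Li, Shrotriya and Rinaldo (2022), Chen (2023), and Yang et al. (2024). The closest results are two recent ones. Write $\lambda_2$ for the Laplacian spectral gap and $R_{\max}$ for the largest effective resistance.

- Yang and Ma (2026) prove top-$K$ recovery when $L\gtrsim\log^3n/(\lambda_2\Delta^2)$.
- The entrywise bound of Han, Luo and Xu (2026) gives recovery when $L\gtrsim R_{\max}\log n/\Delta^2+\log^2n/(\lambda_2\Delta)$ and $L\lambda_2\gg\log^2n$.

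We always have $\Lambda\lesssim R_{\max}\log n\le 2\log n/\lambda_2$, and both inequalities can lose unbounded factors. On the other hand, those results allow $L=1$ on well-connected graphs, which our upper bound does not.

Up to normalization, $\Lambda$ is the variant of the Matthews bound that Kahn, Kim, Lovász and Vu (2000) introduced to approximate cover times. We use their nets and adapt their extremal tree. Our second-moment argument follows the hidden-path method of Arias-Castro et al. (2008).

The Gaussian conversion builds on Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), including random-walk factories (Mossel and Peres, 2005) and the power factory of Mendo (2019). Brennan, Bresler and Huleihel (2018) use rejection sampling for an approximate conversion of coins with two possible biases. Splitting a Gaussian observation by adding noise is standard (Rasines and Young, 2023). Accepting and rejecting in rounds is familiar from bandits (Bubeck, Wang and Viswanathan, 2013). Lemma 8 combines Foster's resistance identity with localization in the style of Lee, Oveis Gharan and Trevisan (2014).

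### 1.3 Organization and Notation

Section 2 gives the model, Section 3 the main results, and Section 4 the algorithm. All proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the dynamic range $\kappa$ defined below. Running times count real arithmetic operations and draws from standard distributions.

## 2. Problem Setup

**Comparison Model and Assumptions.**

- *Scores.* Item $i$ has an unknown score $w_i\in[w_{\min},w_{\max}]$, where $\kappa=w_{\max}/w_{\min}>1$ is fixed. Put $\theta_i=\log w_i$.
- *Comparison graph.* The graph $\mathcal G=([n],\mathcal E)$ is known, simple and connected. Scores may be placed on its vertices arbitrarily.
- *Observations.* Each edge $(i,j)$ is compared $L$ times. Item $i$ wins with probability $w_i/(w_i+w_j)$, and all outcomes are independent.
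- *Separation.* With $w_{(1)}\ge\dots\ge w_{(n)}$, let $\Delta_K=(w_{(K)}-w_{(K+1)})/w_{\max}$. Then
$$\Delta_K\le\theta_{(K)}-\theta_{(K+1)}\le\kappa\Delta_K.\tag{1}$$

**Effective Resistance.** Orient the edges, and put $(\nabla f)_e=f_i-f_j$ for $e=(i,j)$. Fix an item $o$. Let $\phi_u\in\mathbb R^{\mathcal E}$ be the unique vector in the range of $\nabla$ such that
$$\langle\phi_u,\nabla f\rangle=f_u-f_o\qquad\text{for all }f\in\mathbb R^n.$$
The effective resistance is $R(u,v)=\|\phi_u-\phi_v\|^2$. By Cauchy–Schwarz,
$$(f_u-f_v)^2\le R(u,v)\,\|\nabla f\|^2.\tag{2}$$
For $0<\epsilon\le1/4$, define
$$\Lambda_\epsilon=\max_{A\subseteq[n],\ |A|\ge2}\ \Big(\min_{u\ne v\in A}R(u,v)\Big)\log\frac{|A|}{\epsilon},\qquad \Lambda=\Lambda_{1/10}.$$

**Performance Metrics.** A ranking scheme errs if its output differs from the set of the $K$ items with the largest scores.

For an estimator $\hat\theta$, put $E_{uv}=|\hat\theta_u-\hat\theta_v-(\theta_u-\theta_v)|$. We call the estimator

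- *pairwise $\Delta$-accurate* if $\mathbb P_w\{E_{uv}\le\Delta\}\ge0.9$ for every $w$ and every pair $u,v$;
- *uniformly $\Delta$-accurate* if $\mathbb P_w\{\max_{u,v}E_{uv}\le\Delta\}\ge0.9$ for every $w$.

The second notion is $\ell_\infty$ accuracy modulo a common shift. Schemes and estimators may be randomized.

## 3. Minimax Ranking Limits

Throughout, $1\le K<n$, $0<\epsilon\le1/4$ and $\Delta>0$.

**Theorem 1 (Identifiability).** *Suppose that*
$$L\ge C\Big(\frac{\Lambda_\epsilon}{\Delta^2}+\log\frac n\epsilon\Big).\tag{3}$$
*For every $w$ with $\Delta_K\ge\Delta$, Multiscale Merging returns the top-$K$ set with probability at least $1-\epsilon$. It runs in time $O(L|\mathcal E|)+\mathrm{poly}(n)$ and does not need to know $\Delta$.*

The first term of (3) is necessary on every graph.

**Theorem 2 (Minimax Lower Bound).** *Suppose that $\Delta\le(\log\kappa)/(7\kappa)$ and*
$$L<\frac{\Lambda_\epsilon}{48\kappa^2\Delta^2}.$$
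*Then every ranking scheme errs with probability at least $\epsilon$ for some $w$ with $\Delta_K\ge\Delta$.*

The next theorem separates ranking from estimation.

**Theorem 3 (The Price of Estimation).** *There are trees with $n\to\infty$ and $\Lambda\asymp\log n$ on which the following hold for all $K$ and all $\Delta\le c$.*

*(a) If $L\le c\Lambda(\log\log n)^2/\Delta^2$, no estimator is uniformly $\Delta$-accurate.*

*(b) For such $L$, let $\hat\theta$ be any pairwise $\Delta$-accurate estimator. For some $w$ with $\Delta_K\ge\Delta$, selecting the $K$ largest entries of $\hat\theta$ errs with probability at least $0.85$.*

*(c) The MLE and the logarithm of the Rank Centrality estimate are pairwise $\Delta$-accurate once $L\ge C\Lambda/\Delta^2$.*

*Conversely, every connected graph with $n\ge16$ admits a uniformly $\Delta$-accurate estimator once $L\ge C\big(\Lambda(\log\log n)^2/\Delta^2+\log n\big)$.*

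On these trees, a large constant times $\Delta^{-2}\log n$ comparisons per edge therefore suffice for Multiscale Merging, while the MLE and Rank Centrality fail.

The threshold does not change if the entire order is required.

**Corollary 4 (Total Ordering).** *Suppose that $\Delta_i\ge\Delta$ for all $1\le i<n$. If $L\ge C\Lambda_\epsilon/\Delta^2$, the total order can be recovered in polynomial time with probability at least $1-\epsilon$. If $\Delta\le c/n$ and $L\le c\Lambda_\epsilon/\Delta^2$, every scheme errs with probability at least $\epsilon$ on some such score vector.*

We add three remarks.

- **When the bounds match.** Applying (2) to the indicator of $u$ gives $R(u,v)\ge1/\deg(u)$. More than half the items have degree at most twice the average degree $\bar d$. Hence
$$\Lambda_\epsilon\ge\frac{\log(n/\epsilon)}{4\bar d}.\tag{4}$$
The second term of (3) can thus be dropped whenever $\Delta^2\lesssim1/\bar d$. This covers every $\Delta$ on trees, planar graphs and bounded-degree graphs.

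- **Examples.** The table compares $\Lambda$ with the union-bound quantity $R_{\max}\log n$, up to constants. The first row holds with high probability and is the rate of Chen and Suh.

| Graph | $\Lambda$ | $R_{\max}\log n$ |
|---|---|---|
| Erdős–Rényi, $np\ge C\log n$ | $\log n/(np)$ | $\log n/(np)$ |
| Path | $n$ | $n\log n$ |
| Two equal cliques joined by an edge | $1$ | $\log n$ |
| Trees of Theorem 3 | $\log n$ | $\log^2n$ |

- **Total sample size.** The commute time of the random walk between $u$ and $v$ is $2|\mathcal E|R(u,v)$. When the bounds match, ranking therefore costs $\Theta(M/\Delta^2)$ comparisons in total, where $M\asymp|\mathcal E|\Lambda$ is the Matthews parameter of Kahn et al. They showed that the cover time lies between $M/2$ and $O(M(\log\log n)^2)$.

## 4. Ranking Scheme: Merging across Scales

The scheme uses a sequence of nets in the graph. List the items starting from $o$, each time choosing an item whose smallest resistance to those already listed is largest. We use the following notation.

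- $N_0=\lceil4/\epsilon\rceil$, $N_k=N_0^{2^k}$ and $h_k=\log N_k$. The integer $m\ge0$ is the smallest with $N_m\ge n$.
- $A_k$ consists of the first $\min(n,N_k)$ items, and $r_k=\max_u\min_{a\in A_k}R(u,a)$.
- $\Pi_k$ is the orthogonal projection onto $\mathrm{span}\{\phi_a:a\in A_k\}$, and $Q_k=\Pi_k-\Pi_{k-1}$ for $k\ge1$.
- $\Gamma=\max\{R_{\max}h_0,\ r_0h_0,\dots,r_mh_m\}$.

For $k<m$, the first $N_k+1$ items have pairwise resistances at least $r_k$, so $r_kh_k\le\Lambda_\epsilon$. Also $r_m=0$ and $h_0\le2\log(2/\epsilon)$. Consequently
$$\Gamma\le2\Lambda_\epsilon.\tag{5}$$

### 4.1 Algorithm: Multiscale Merging

The first stage makes the model linear.

**Theorem 5 (Gaussian Conversion).** *If $L\ge C\log(n/\epsilon)$, one can compute from the comparisons, in time $O(L|\mathcal E|)$, a vector that agrees with probability at least $1-\epsilon/2$ with a vector*
$$Z\sim\mathcal N(\nabla\theta,\sigma^2I).$$
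*Here $\sigma^2\lesssim1/L$ is known.*

The second stage builds $m+1$ estimates. Put $\alpha_j=2^{-j/2}/8$. By adding noise as described in Appendix A.2, split $Z$ into independent vectors
$$Z^{(k)}\sim\mathcal N(\nabla\theta,\sigma^2I/\alpha_k)\quad(0\le k\le m),\qquad Y^{(t)}\sim\mathcal N(\nabla\theta,\sigma^2I/\alpha_t)\quad(1\le t\le m).$$
Then set
$$X^{(k)}_u=\langle\Pi_k\phi_u,Z^{(k)}\rangle+\sum_{t=1}^{m-k}\langle Q_{k+t}\phi_u,Y^{(t)}\rangle.\tag{6}$$

The third stage is Algorithm 1. It uses the tolerance $\eta=100\sigma\sqrt\Gamma$ and partitions $\mathcal P_k$ of the items into *cells*, which Lemma 6 supplies.

> **Algorithm 1 (Merging).** Initially each item forms an active block and is its representative. No item is accepted. For $k=m,m-1,\dots,0$:
>
> 1. Let $K'$ be $K$ minus the number of accepted items. Sort the active blocks by decreasing value of $X^{(k)}$ at their representatives. The *pivot* is the first block at which the cumulative size reaches $K'$. Let $\tau$ be its value.
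> 2. If $k=0$, accept all blocks up to and including the pivot, and output the accepted items.
> 3. Otherwise, accept the blocks with value above $\tau+2^k\eta$ and reject those with value below $\tau-2^k\eta$. These blocks become inactive.
> 4. Divide $[\tau-2^k\eta,\tau+2^k\eta]$ into $2^{k+1}$ intervals of length $\eta$. Merge active blocks whose representatives share both an interval and a cell of $\mathcal P_k$. Keep the representative of smallest index.

Step 3 accepts fewer than $K'$ items and rejects no block up to the pivot. Hence the pivot exists in every round.

### 4.2 Independence and Correctness across Rounds

**Lemma 6.** *The vectors $X^{(0)},\dots,X^{(m)}$ are independent and Gaussian, with $\mathbb EX^{(k)}_u=\theta_u-\theta_o$. There are partitions $\mathcal P_k$, computable in polynomial time from $\mathcal G$ and $\epsilon$, with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le N_k^2$, such that*
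$$\mathrm{Var}\big(X^{(k)}_u-X^{(k)}_v\big)\le\frac{\eta^2}{50h_k}\times\begin{cases}1,&u,v\text{ in the same cell of }\mathcal P_k,\\4^k,&\text{otherwise.}\end{cases}\tag{7}$$

We state the guarantee for Algorithm 1 on a general index set, since we will also apply it to pairs of items.

**Lemma 7.** *Let $\eta>0$, and let $(\theta_u)_{u\in I}$ be real numbers with $|I|\le N_m^2$ and $\theta_{(K)}-\theta_{(K+1)}>2\eta$. Let $X^{(0)},\dots,X^{(m)}$ be independent Gaussian vectors with $\mathbb E(X^{(k)}_u-X^{(k)}_v)=\theta_u-\theta_v$. Suppose that (7) holds for fixed partitions of $I$ with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le N_k^4$. Then Algorithm 1 returns the top-$K$ set with probability at least $1-\epsilon/2$.*

### 4.3 Discussion

**Why estimation costs more.** Each of the $m+1$ scales can contribute an error of order $\sigma\sqrt\Gamma$, and for some item these errors may all have the same sign. In Algorithm 1 a correct merge is an exact statement about labels, so it passes no error to later rounds.

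**Why the samples are shared.** The surviving representatives depend on the data, so each round needs independent noise. Giving each round its own comparisons would cost a factor $m+1$. Formula (6) instead uses a different orthogonal component of $Y^{(t)}$ in each round. A component $t$ scales finer than the current round needs only a fraction $\alpha_t$ of the information, and these fractions are summable.

## 5. Conclusion

Entrywise estimation is not a bottleneck for top-$K$ ranking on general graphs. The cost of ranking is set by the hardest single scale of the resistance metric. Estimation errors can add up over all scales, which raises the sample size by as much as $(\log\log n)^2$.

Our upper bound is not shown to be tight when $\Lambda_\epsilon/\Delta^2\ll\log(n/\epsilon)$, which can happen on dense graphs with large gaps. We do not know whether the second term of (3) can be removed on every graph. We also leave open whether nearly linear running time is possible.

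## Appendix A. Performance Guarantees for Multiscale Merging

### A.1 Proof of Theorem 5

Consider a coin with heads probability $e^x/(1+e^x)$, where $|x|\le\log\kappa$. We first generate an exact $\mathcal N(x,1)$ sample from it.

Call a procedure *fast* if its number of steps, including tosses, has an exponential tail uniformly in $x$. Suppose a procedure makes $N$ calls to a fixed finite collection of fast subroutines, using new tosses for each call, and $N$ has a uniform exponential tail. Then the procedure is fast. Indeed, its cost exceeds $t$ only if $N>at$ or the first $\lfloor at\rfloor$ calls cost more than $t$. For small fixed $a$, the latter event is exponentially unlikely by Chernoff's bound.

*Step 1: lowering the odds.* Toss the coin. On tails output $0$. On heads output $1$ with probability $1/(2\kappa)$, and otherwise start again. This is a fast coin whose probabilities $p$ of $1$ and $q$ of $0$ satisfy
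$$p/q=e^x/(2\kappa)\le1/2.$$

*Step 2: turning odds into a probability.* Toss the $p$-coin until zeros outnumber ones. If $k$ ones have appeared, output $1$ with probability $k/(k+2)$, and otherwise output $0$. This is fast because $p\le1/3$.

The probability of stopping with $k$ ones is $C_kp^kq^{k+1}$, where $C_k$ is the $k$th Catalan number. These probabilities sum to one, so
$$\sum_{k\ge0}C_k(pq)^k=\frac1q,\qquad\sum_{k\ge0}C_{k+1}(pq)^k=\frac{1/q-1}{pq}=\frac1{q^2}.$$
Since $C_{k+1}-C_k=3kC_k/(k+2)$, the output is $1$ with probability
$$\frac q3\Big(\frac1{q^2}-\frac1q\Big)=\frac p{3q}=\frac{e^x}{6\kappa}=:s_+.$$
Exchanging heads and tails gives a coin of probability $s_-=e^{-x}/(6\kappa)$. Both $s_+$ and $s_-$ are at least $1/(6\kappa^2)$.

*Step 3: powers.* Let $s\in\{s_+,s_-\}$ and $0\le\beta<1$. For $i=1,2,\dots$, toss the $s$-coin. If it shows $1$, output $1$. Otherwise output $0$ with probability $\beta/i$, and continue if no output was made. By the binomial series, the output is $1$ with probability
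$$\sum_{i\ge0}s(1-s)^i\prod_{l=1}^i\Big(1-\frac\beta l\Big)=s\cdot s^{\beta-1}=s^\beta.$$
The number of calls is dominated by a geometric variable. For general $\beta\ge0$, apply this to the fractional part and multiply by $\lfloor\beta\rfloor$ further $s$-coins.

*Step 4: rejection sampling.* Draw $z$ from the density proportional to $e^{-z^2/2}(6\kappa)^{|z|}$. Accept it with probability
$$s_{\mathrm{sign}(z)}^{|z|}=e^{xz}(6\kappa)^{-|z|},$$
and repeat until a draw is accepted. The result has density proportional to $e^{-z^2/2+xz}$, so it is $\mathcal N(x,1)$. The proposal has Gaussian tails and the overall acceptance probability is bounded below, so the procedure is fast. Its cost $T$ therefore satisfies $\mathbb Ee^{c_0T}\le2$ for some $c_0=c_0(\kappa)>0$.

Now extend the comparisons on each edge to an infinite independent sequence. Run the procedure $L'=\lfloor c_0L/2\rfloor$ times on each edge, and let $Z_e$ be the average output. Then $Z\sim\mathcal N(\nabla\theta,I/L')$.

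An edge needs more than $L$ steps with probability at most $2^{L'}e^{-c_0L}\le e^{-c_0L/2}$. The actual algorithm stops after $L$ steps on each edge and reports $0$ there if it has not finished. Its output differs from $Z$ with probability at most $n^2e^{-c_0L/2}\le\epsilon/2$. ∎

### A.2 Proof of Lemma 6

The following lemma is used here and in the lower bound.

**Lemma 8.** *Let $\Pi$ be an orthogonal projection onto a subspace of the range of $\nabla$. Suppose that $\|\Pi(\phi_a-\phi_b)\|\ge\rho>0$ for all distinct $a,b\in A$. Then there are functions $f_a:[n]\to[0,1]$ with $f_a(b)=\mathbf 1\{a=b\}$ for $a,b\in A$, and*
$$\sum_{a\in A}\|\nabla f_a\|^2\le\frac{4\,\mathrm{rank}\,\Pi}{\rho^2}.$$

*Proof.* Put $\delta(u,v)=\|\Pi(\phi_u-\phi_v)\|$ and $f_a(u)=(1-2\delta(u,a)/\rho)_+$. These functions have disjoint supports. We claim that
$$\sum_a|f_a(i)-f_a(j)|\le2\delta(i,j)/\rho\qquad\text{for all }i,j.$$
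If at most one function is nonzero on $\{i,j\}$, this follows from its Lipschitz constant. Otherwise $f_a(i)>0$ and $f_b(j)>0$ for some $a\ne b$. The left side is then $(2/\rho)(\rho-\delta(i,a)-\delta(j,b))$, and the triangle inequality gives the claim.

For an edge $e=(i,j)$, the vector $\phi_i-\phi_j$ is the projection of the coordinate vector $\mathbf 1_e$ onto the range of $\nabla$. Hence
$$\sum_{(i,j)\in\mathcal E}\delta(i,j)^2=\sum_e\|\Pi\mathbf 1_e\|^2=\mathrm{rank}\,\Pi.$$
Squaring the claim and summing over edges completes the proof. ∎

*Splitting.* The weights $\alpha_0,\dots,\alpha_m,\alpha_1,\dots,\alpha_m$ sum to less than one. Add one more weight to obtain a probability vector $(\beta_i)$. Draw independent $g_i\sim\mathcal N(0,\sigma^2I/\beta_i)$, and form the vectors $Z+g_i-\sum_j\beta_jg_j$. They are jointly Gaussian with mean $\nabla\theta$, covariances $\sigma^2I/\beta_i$ and zero cross-covariances. This gives the $Z^{(k)}$ and $Y^{(t)}$.

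*Independence and means.* The $Q_j$ have mutually orthogonal ranges, and each $Y^{(t)}$ has isotropic covariance. Thus the vectors $Q_jY^{(t)}$, over all pairs $(j,t)$, are independent of each other and of the $Z^{(k)}$. The pair $(j,t)$ enters (6) only for $k=j-t$, so the $X^{(k)}$ are independent. Their means are as stated, because $\Pi_k+\sum_{j>k}Q_j=\Pi_m$ and $\Pi_m\phi_u=\phi_u$.

*Cells.* Let $\mathcal P_0$ have a single cell. For $k\ge1$, put $\rho=2^{-k}\sqrt{R_{\max}}$. Choose greedily a maximal set of centers that are at least $\rho$ apart in the distance $\|\Pi_k(\phi_u-\phi_v)\|$, and assign each item to a nearest center. Each cell has diameter at most $2\rho$ in this distance.

If there are at least two centers, each function of Lemma 8 has $\|\nabla f_a\|^2\ge1/R_{\max}$ by (2). Since $\mathrm{rank}\,\Pi_k\le N_k$ and $N_k\ge16^{k+1}$, we get
$$|\mathcal P_k|\le4N_kR_{\max}/\rho^2=4^{k+1}N_k\le N_k^2.$$

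*Variances.* For every item $u$,
$$\|Q_j\phi_u\|^2\le\|(I-\Pi_{j-1})\phi_u\|^2\le r_{j-1}\le\Gamma/h_{j-1}.$$
The sum in (6) therefore contributes to $\mathrm{Var}(X^{(k)}_u-X^{(k)}_v)$ at most
$$\sum_{t\ge1}8\sigma^22^{t/2}\cdot\frac{4\Gamma}{2^{t-1}h_k}\le\frac{160\sigma^2\Gamma}{h_k}.$$

The first term of (6) contributes $8\sigma^22^{k/2}\|\Pi_k(\phi_u-\phi_v)\|^2$. Note that $R_{\max}\le2^k\Gamma/h_k$. For any pair, the contribution is thus at most $8\cdot4^k\sigma^2\Gamma/h_k$. Within a cell it is at most
$$8\sigma^22^{k/2}\cdot4^{1-k}R_{\max}\le32\sigma^2\Gamma/h_k.$$
Since $\eta^2/50=200\sigma^2\Gamma$, inequality (7) follows. ∎

### A.3 Proof of Lemma 7

After round $k\ge1$, at most $2^{k+1}N_k^4\le N_k^5=N_{k-1}^{10}$ blocks are active. Hence every round $k$ starts with at most $N_k^{10}$ representatives, whatever the data.

Call round $k$ *good* if, for all representatives $u,v$ active at its start, the error
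$$\big|X^{(k)}_u-X^{(k)}_v-(\theta_u-\theta_v)\big|$$
is at most $2^k\eta$, and is at most $\eta$ when $u$ and $v$ share a cell.

These representatives are determined by $X^{(k+1)},\dots,X^{(m)}$, which are independent of $X^{(k)}$. By (7), each pair violates its bound with conditional probability at most $2e^{-25h_k}$. There are at most $N_k^{20}/2$ pairs. All rounds are therefore good except with probability $\sum_kN_k^{-5}\le2/N_0\le\epsilon/2$.

Assume that all rounds are good, and let $S$ be the top-$K$ set. We show by induction that accepted items lie in $S$, rejected items lie outside $S$, and each active block lies entirely inside or entirely outside $S$. Under this hypothesis, the active blocks inside $S$ have total size $K'$.

- *Acceptance.* The blocks before the pivot have total size less than $K'$. So some representative $v\in S$ has $X^{(k)}_v\le\tau$. If $X^{(k)}_u>\tau+2^k\eta$, then $\theta_u>\theta_v$, and hence $u\in S$.
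- *Rejection.* Suppose that $X^{(k)}_u<\tau-2^k\eta$ and $u\in S$. Every representative up to and including the pivot has a larger score than $u$, and so lies in $S$. Their blocks and that of $u$ have total size greater than $K'$, a contradiction.
- *Merging.* Representatives sharing a cell and an interval satisfy $|\theta_u-\theta_v|\le2\eta$. They cannot lie on opposite sides of the gap.

In round $0$ all errors are at most $\eta$. The blocks inside $S$ then precede all others, and the output is $S$. ∎

### A.4 Proofs of Theorem 1 and of the Upper Bound in Corollary 4

By Theorem 5, we may work with the exactly Gaussian vector $Z$ at a cost of $\epsilon/2$ in probability. By (3) and (5), $2\eta=200\sigma\sqrt\Gamma<\Delta$ when $C$ is large. Theorem 1 now follows from (1) and Lemmas 6 and 7. Everything after the conversion consists of linear algebra, greedy selection and sorting, and takes polynomial time.

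For total ordering, the assumption forces $\Delta\le1/(n-1)$. By (4), the condition $L\ge C\Lambda_\epsilon/\Delta^2$ then implies (3) after adjusting the constant.

Let $I$ be the set of ordered pairs $(u,v)$ with $u\ne v$. Give the pair $(u,v)$ the value $\theta_u-\theta_v$ and the estimates $X^{(k)}_u-X^{(k)}_v$. Partition $I$ according to the cells containing $u$ and $v$, which gives at most $N_k^4$ parts. Then (7) holds with tolerance $2\eta$ in place of $\eta$.

Half the values are at least $\Delta$, and the other half are at most $-\Delta$. Since $2\Delta>4\eta$, Lemma 7 with $K=|I|/2$ identifies all pairs with $\theta_u>\theta_v$. ∎

## Appendix B. Proof of the Minimax Lower Bounds

**Theorem 2.** Put $D=\kappa\Delta$. By (1), it suffices to construct log-score vectors with gap at least $D$ and entries in a common interval of length $\log\kappa$. Negating the log-scores reverses all outcomes and replaces $K$ by $n-K$. We may therefore assume that $K\le n/2$.

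Let $A^*$ attain $\Lambda_\epsilon$, and let $r$ be its smallest pairwise resistance. Choose $A\subseteq A^*$ of size
$$N=\min(|A^*|,\,n-K+1)\ge\max(2,\,|A^*|/2).$$
Apply Lemma 8 with $\rho=\sqrt r$ and the projection onto $\mathrm{span}\{\phi_a:a\in A\}$. This gives $\sum_a\|\nabla f_a\|^2\le4N/r$. Hence there is a set $B\subset A$ of size $\lfloor N/2\rfloor\ge|A^*|/6$ such that $\|\nabla f_a\|^2\le8/r$ for all $a\in B$.

Fix $a_0\in A\setminus B$ and a set $T$ of $K-1$ items outside $A$. Define
$$\theta^0_u=\begin{cases}3D,&u\in T,\\ D,&u=a_0,\\0,&u\in A\setminus\{a_0\},\\-2D,&\text{otherwise,}\end{cases}\qquad\qquad\theta^a=\theta^0+2Df_a\quad(a\in B).$$
All entries lie in $[-2D,5D]$, and $7D\le\log\kappa$. The top-$K$ set is $T\cup\{a_0\}$ under $\theta^0$ and $T\cup\{a\}$ under $\theta^a$. In each case the gap is at least $D$.

The second derivative of $\log(1+e^x)$ is at most $1/4$. The laws of the data therefore satisfy
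$$\mathsf{KL}(\mathbb P_a\,\|\,\mathbb P_0)\le\frac L8\|\nabla(\theta^a-\theta^0)\|^2\le\frac{4LD^2}r.\tag{8}$$

Suppose a scheme errs with probability less than $\epsilon$ under all these hypotheses. Let $F_a$ be the event that it gives the correct answer for $\theta^a$. The $F_a$ are disjoint, and each is an error under $\theta^0$. So some $a\in B$ has $\mathbb P_0(F_a)\le\epsilon/|B|$, while $\mathbb P_a(F_a)\ge3/4$.

Put $y=\log(|B|/\epsilon)\ge\log4$. The data-processing inequality gives
$$\mathsf{KL}(\mathbb P_a\,\|\,\mathbb P_0)\ge\tfrac34y-\log2\ge y/4.$$
Also $\log(|A^*|/\epsilon)\le y+\log6\le3y$. Together with (8), this yields $L\ge\Lambda_\epsilon/(48D^2)$, a contradiction. ∎

**The lower bound in Corollary 4.** Take $A=A^*$ and define $B$ as above. Match each $a\in B$ to a distinct $a'\in A\setminus B$. Arrange all items in a line, with each $a'$ immediately above its $a$. Let $\theta^0$ increase by $D$ from $a$ to $a'$, and by $3D$ at every other step.

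The vector $\theta^a=\theta^0+2Df_a$ raises $a$ by $2D$, fixes the rest of $A$, and raises every other item by between $0$ and $2D$. It therefore swaps $a$ and $a'$ and keeps all consecutive gaps at least $D$. All entries lie in an interval of length $3nD\le\log\kappa$.

These hypotheses have distinct total orders, so the argument from (8) onward applies unchanged. ∎

## Appendix C. Proof of Theorem 3

**The trees.** Fix $d\ge2$. For $1\le j\le d$, put
$$b_j=2^{2^{j+3}},\qquad\ell_j=2^{d-j+1},\qquad J_j=b_1\cdots b_j.$$
The root $o$ is the only junction of level $0$. To each junction of level $j-1$, attach $b_j$ paths of length $\ell_j$. Their edges form level $j$, and their far ends are the junctions of level $j$.

We have $\log J_j\asymp2^j$ and $J_d\le n\le2^{d+1}J_d$. Hence $\log n\asymp2^d$ and $\log\log n\asymp d$. Since $\ell_d=2$, at most half the items are leaves. Resistance equals graph distance, and the diameter is less than $2^{d+2}$.

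Taking $A=[n]$ shows that $\Lambda\ge\log n$. For the reverse bound, let $A$ have smallest pairwise distance $r$. If $r<8$, then $r\log(10|A|)\lesssim\log n$.

Otherwise choose $k\in[d]$ with $4\ell_k\le r<8\ell_k$. Mark the root and the vertices in the first $k$ levels whose depth is a multiple of $\ell_k$. There are at most $2^kJ_k$ marks, and every vertex is within distance less than $\ell_k$ of one. Thus $|A|\le2^kJ_k$, and
$$r\log(10|A|)\lesssim\ell_k2^k=2^{d+1}.$$
This proves that $\Lambda\asymp\log n$.

**A hidden path.** As in Appendix B, put $D=\kappa\Delta$ and assume by symmetry that $K\le n/2$. Let $T$ be a set of $K$ non-leaves containing $o$, and put $\theta^0=D\mathbf 1_T$.

For each leaf $v$, define $g_v$ as follows. It vanishes at $o$, increases by $1/(d\ell_j)$ along each level-$j$ edge of the path from $o$ to $v$, and is constant across all other edges. Then $0\le g_v\le1$ and $g_v(v)=1$. Put
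$$\theta^v=\theta^0+3Dg_v.$$
After a common shift, all these vectors lie in the permitted range if $4D\le\log\kappa$.

Let $\bar{\mathbb P}$ be the average of the laws $\mathbb P_v$ over all leaves. We claim that, for $L$ as in part (a),
$$\mathsf{TV}(\bar{\mathbb P},\mathbb P_0)<0.05.\tag{9}$$

Changing the log-odds of one comparison from $x$ to $x+h$ changes its mean by at most $|h|/4$. For $|x|\le\log\kappa$, its variance is at least $1/(4\kappa)$. The $\chi^2$ divergence is thus at most $\kappa h^2/4$. Under $\mathbb P_0$, the likelihood ratio for one perturbed level-$j$ path therefore has second moment at most
$$\exp\Big(\frac{9\kappa LD^2}{4d^2\ell_j}\Big)\le b_j^{1/2}.$$
The last inequality holds for $L\le c\,d^22^d/\Delta^2$, because $\ell_j\log b_j=2^{d+4}\log2$ for every $j$.

Suppose the paths to $v$ and $v'$ share exactly $k$ levels. By independence across edges, the product of their likelihood ratios has $\mathbb P_0$-mean at most $J_k^{1/2}$, and mean $1$ if $k=0$. Two independent uniform leaves share at least $k$ levels with probability $1/J_k$. Hence
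$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\sum_{k=1}^dJ_k^{-1/2}\le2^{-7}.$$
Since $\mathsf{TV}\le\frac12\sqrt{\chi^2}$, the claim (9) follows.

**Parts (a) and (b).** Let $\hat\theta$ be pairwise $\Delta$-accurate. Let $F$ be the event that $\hat\theta_v>\hat\theta_o$ for some leaf $v$.

Under $\theta^v$, the leaf $v$ exceeds the root by $2D>\Delta$. So $\mathbb P_v(F)\ge0.9$ for every leaf, and (9) gives $\mathbb P_0(F)\ge0.85$.

Under $\theta^0$, the top-$K$ set is $T$, and $\Delta_K\ge\Delta$ by (1). This set contains the root and no leaf. On $F$, the $K$ largest entries of $\hat\theta$ therefore cannot form $T$, which proves (b).

On $F$ we also have $E_{vo}>D\ge\Delta$ for some leaf $v$, under $\theta^0$. A uniformly accurate estimator is pairwise accurate, so it would violate its own guarantee. This proves (a).

**Part (c).** Let $y_e$ be the winning frequency on edge $e$, and let $p_e=\mathbb Ey_e\in[1/(2\kappa),1-1/(2\kappa)]$. Since $L\ge C\log n$, Hoeffding's inequality gives $|y_e-p_e|\le1/(4\kappa)$ on all edges with probability at least $0.95$.

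On this event both estimators satisfy
$$(\nabla\hat\theta)_e=\log\frac{y_e}{1-y_e}.$$
For the MLE, this holds because the edge differences on a tree are free parameters. Rank Centrality returns the stationary distribution of a chain that moves from $i$ to a neighbor $j$ with probability proportional to the frequency with which $j$ beat $i$, using one common normalization. A chain on a tree is reversible, and detailed balance gives the same identity.

By Taylor's theorem, on the same event,
$$(\nabla\hat\theta-\nabla\theta)_e=\frac{y_e-p_e}{p_e(1-p_e)}+O\big((y_e-p_e)^2\big).$$
Sum this identity, with signs, along the path between a fixed pair, which has $O(\log n)$ edges. The linear terms have mean zero and total variance $O(\log n/L)$. The sum of the squares has mean $O(\log n/L)$. When $L\ge C\log n/\Delta^2$, Chebyshev's and Markov's inequalities bound the total by $\Delta$, outside a further event of probability $0.05$.

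**The converse.** On an arbitrary connected graph, take $\epsilon=1/10$ and $\hat\theta_u=\langle\phi_u,Z\rangle$. Link each item of $A_0$ to $o$. For $k\ge1$, link each item of $A_k$ to a nearest item of $A_{k-1}$.

There are at most $N_k$ links at level $k$, and the estimation error across each has variance at most $2\sigma^2\Gamma/h_k$. All these errors are at most $4\sigma\sqrt\Gamma$, except with probability $\sum_k2N_k^{-3}\le0.05$.

Every item reaches $o$ in at most $m+1$ links. Hence
$$\max_{u,v}E_{uv}\le8(m+1)\sigma\sqrt\Gamma\lesssim(\log\log n)\sqrt{\Lambda/L}.$$
The conversion in Theorem 5 fails with probability at most $0.05$, which completes the proof. ∎
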